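# Exact MCMC for a Positive Finite Target Is Equivalent to Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Bernoulli factory, Geometric ergodicity, Harris recurrence, Kac's Theorem, Mixture distribution, Perfect sampling, Regeneration, Sign problem, Unbiased estimator

## Abstract

Let $\pi$ be a probability distribution determined by a black box, such as a supply of iid draws from an unknown law. We ask when there is a positive Harris recurrent Markov chain, making finitely many calls per step, that has $\pi$ as a stationary marginal for every black box in a given class. For strictly positive targets on a finite set, such a chain exists if and only if $\pi$ has an unbiased estimator, which may take negative values. A third equivalent condition is that $\pi$ has a mixture representation through iid tours that can be simulated. The class of black boxes is arbitrary, the chain may live on a general state space, and no minorization condition, coupling or convergence rate needs to be known.

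For the same targets, the chain can be made geometrically ergodic if and only if some sampler is perfect for all large values of a tuning parameter. For targets on any standard Borel space, samplers that converge in total variation can be replaced by a uniformly ergodic chain whose stationary bias is below a prescribed level for every black box. We deduce an MCMC counterpart of the Bernoulli factory theorem: a function $f:[0,1]\to(0,1)$ is a stationary probability of a chain driven by a $p$-coin if and only if it is a difference of two finite lower semicontinuous functions. We also classify the functions of an unknown mean. These are existence results, and they do not bound running times.

## 1 Introduction

Let $\tau$ be a random variable with support $\mathbb N=\{1,2,\dots\}$ and finite mean, and define $T^*$ by $\Pr(T^*=t)=\Pr(\tau\ge t)/\mathrm E\tau$. If $(\theta_1,\dots,\theta_\tau)$ is a tour between regenerations of a Markov chain with invariant distribution $\pi$, then

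$$\pi(A)=\frac{\mathrm E\sum_{t=1}^{\tau}I_A(\theta_t)}{\mathrm E\tau}=\sum_{t=1}^\infty \Pr(\theta_t\in A\mid \tau\ge t)\Pr(T^*=t). \tag{1}$$

Hobert and Robert (2000) used this mixture to reduce perfect sampling from $\pi$ to drawing $T^*$. No algorithm turns iid copies of $\tau$ into a copy of $T^*$ for every law with finite mean (Asmussen, Glynn and Thorisson, 1992). Yet Section 5 of Hobert and Robert (2000) gives a Markov chain $\Psi$ that uses only iid copies of $\tau$ and has exactly the law of $T^*$ as its stationary distribution. So Markov chain Monte Carlo (MCMC) can reach targets that perfect sampling cannot. Which targets can it reach?

For perfect sampling from a coin, the corresponding question was answered by Keane and O'Brien (1994), and the answer is essentially continuity. For Markov chains we know of constructions, such as the finite chains of Morina, Łatuszyński, Nayar and Wendland (2022) for rational functions, but of no characterization. We give one, for an arbitrary class of black boxes and a strictly positive target on a finite set. *An exact chain exists if and only if an unbiased estimator exists, and if and only if tours satisfying (1) can be simulated.* Only the target is finite here. The chain may carry any auxiliary variables.

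One direction starts from a simulator for a positive Harris chain and manufactures iid tours and unbiased estimates. Regenerative simulation usually requires an explicit minorization condition (Mykland, Tierney and Yu, 1995), and unbiased MCMC usually requires a coupling (Glynn and Rhee, 2014; Jacob, O'Leary and Atchadé, 2020). Our construction needs only the ability to restart the chain from a state that it has visited.

The other direction concerns the sign problem. Jacob and Thiery (2015) proved that signed unbiased estimates of a positive quantity cannot in general be converted into nonnegative ones. The standard remedy runs a chain with a different invariant distribution and reweights by signs (Lyne, Girolami, Atchadé, Strathmann and Simpson, 2015). We show that, on a finite set, a simple chain built from the signed estimates has exactly the right stationary marginal.

We then identify what geometric ergodicity adds. For a known kernel, Foss and Tweedie (1998) and Kendall (2004) connected uniform and geometric ergodicity with coupling from the past. The regenerative samplers of Flegal and Herbei (2012) and Lee, Doucet and Łatuszyński (2014) require numerical bounds from the user. For positive finite targets, we prove that a geometrically ergodic exact chain, with unknown constants, exists if and only if some sampler is perfect for all sufficiently large values of a tuning parameter.

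As in the Bernoulli factory theorem, the question throughout is what can be done with finitely many calls. Apart from the chain in Subsection 3.4, the constructions are not offered as practical algorithms.

Section 2 sets up the model. Section 3 proves the main equivalence, and extends the equivalence of chains and tours to two kinds of infinite target. Section 4 treats geometric ergodicity and chains with small bias. Section 5 gives complete classifications for a coin and for an unknown mean. In Section 6 we find the least negative mass that an unbiased estimate of the law of $T^*$ can have in the worst case.

## 2 Simulating with a Black Box

### 2.1 Algorithms, chains and tours

All state, query and answer spaces are standard Borel. A *black box* $\omega$ is a Markov kernel from queries to answers, and each call uses fresh randomness. This covers iid draws, exact or noisy function evaluations, and simulators. Let $\Omega$ be any nonempty set of black boxes. To each $\omega\in\Omega$ is attached a target distribution $\pi=\pi_\omega$ on a space $\Theta$. We usually suppress $\omega$.

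An *algorithm* uses auxiliary uniform variables and the answers received so far to choose its next query, or to stop and return an output. Its rules are measurable and do not depend on $\omega$. It must stop almost surely for every $\omega\in\Omega$. No computability condition is imposed.

An *ergodic chain* consists of a space $\mathcal X$, a measurable label map $\ell:\mathcal X\to\Theta$, an algorithm that produces $X_0$, and an algorithm that produces $X_{n+1}$ from $X_n$. We require that, for each $\omega$, there be an absorbing set $\mathcal X_\omega$, containing $X_0$ almost surely, on which the transition algorithm stops and its kernel $K$ is positive Harris recurrent. Write $\Pi$ for the invariant distribution. The *bias* of the chain is $d_{TV}(\Pi\circ\ell^{-1},\pi)$, where $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We compare four objects.

* An *exact chain* is an ergodic chain whose bias is zero for every $\omega$.
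* A *perfect sampler* is an algorithm whose output has law $\pi$ for every $\omega$.
* A *tour generator* is an algorithm that returns a nonempty string $(\theta_1,\dots,\theta_\tau)$ such that $\mathrm E\tau<\infty$ and (1) holds for every $\omega$.
* For countable $\Theta$, an *unbiased estimator* is an algorithm that returns $W\in\mathbb R^\Theta$ with $\mathrm E\|W\|<\infty$ and $\mathrm EW=\pi$ for every $\omega$. Here $\|W\|=\sum_\theta|W(\theta)|$.

We use Kac's Theorem in the following form. Suppose that $K$ is positive Harris and

$$K(x,\cdot)\ge \varepsilon I_C(x)Q(\cdot),\qquad \varepsilon>0,\quad \Pi(C)>0, \tag{2}$$

where $Q$ is a probability measure. In the split chain, let $\tau\ge1$ be the first time at which the state is drawn from $Q$. Then $\tau$ is almost surely finite from every starting point, $\mathrm E_Q\tau<\infty$, and

$$\Pi(A)=\frac{1}{\mathrm E_Q\tau}\,\mathrm E_Q\sum_{t=0}^{\tau-1}I_A(X_t). \tag{3}$$

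See Meyn and Tweedie (1993, Chapter 10) or Hobert and Robert (2000, Theorem 1).

### 2.2 Uniformly estimable functions

Let $\mathcal U$ be the set of bounded functions $F:\Omega\to\mathbb R$ such that, for each $\eta>0$, some algorithm has a bounded output $Y$ with $\mathrm E|Y-F|\le\eta$ for all $\omega$. The same definition applies to functions of a pair $(\omega,x)$, where $x\in\mathcal X_\omega$ is handed to the algorithm. We use four closure properties.

1. The mean of a bounded output belongs to $\mathcal U$, by averaging independent runs.
2. A continuous function of finitely many members of $\mathcal U$, defined on a compact box containing their range, belongs to $\mathcal U$. This follows from uniform continuity.
3. Uniform limits of members of $\mathcal U$ belong to $\mathcal U$.
4. If $G(\omega,x)$ is uniformly estimable and measurable in $x$, and $\xi\in\mathcal X_\omega$ is the output of an algorithm, then $\mathrm E\,G(\omega,\xi)\in\mathcal U$. To see this, feed $\xi$ to the estimators of $G$ and use properties 1 and 3.

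The first lemma adapts the argument of Keane and O'Brien (1994).

**Lemma 1.** *If $F\in\mathcal U$ and $\eta\le F\le1-\eta$ for some $\eta>0$, then some algorithm returns a Bernoulli$(F)$ variable.*

*Proof.* Put $F_1=F$ and $\eta_k=2^{1-k}\eta$. Suppose that $F_k\in\mathcal U$ takes values in $[\eta_k,1-\eta_k]$. Choose an output $Y_k\in[0,1]$ with $\mathrm E|Y_k-F_k|\le\eta_{k+1}$. Then $F_{k+1}=2F_k-\mathrm EY_k$ belongs to $\mathcal U$ and takes values in $[\eta_{k+1},1-\eta_{k+1}]$. Iterating gives $F=\sum_k2^{-k}\mathrm EY_k$. So choose $k$ with probability $2^{-k}$ and return a Bernoulli$(Y_k)$ variable. $\square$

The second lemma uses the familiar device of estimating one random term of a series (McLeish, 2011).

**Lemma 2.** *Let $\Theta$ be countable. Suppose that $\pi=\sum_nG_n$ with $\sum_n\|G_n\|<\infty$ for every $\omega$, where each $G_n$ vanishes off a fixed finite subset $\Theta_n$ and has coordinates in $\mathcal U$. Then, for each $\eta>0$, there is an unbiased estimator with $\mathrm E\|W\|\le\sum_n\|G_n\|+\eta$. Conversely, if $\Theta$ is finite and an unbiased estimator exists, then so does such a series.*

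*Proof.* After an affine rescaling, Lemma 1 gives a bounded unbiased estimate of each coordinate of $G_n$. Averaging gives an unbiased $Y_n$ with $\mathrm E\|Y_n-G_n\|\le2^{-n}\eta$. Choose $n$ with probability $2^{-n}$ and return $2^nY_n$. For the converse, take $G_n=\mathrm E[W\,I(n-1\le\|W\|<n)]$. $\square$

The third lemma holds each independent proposal for a geometric time, as in the self-regenerative sampler of Sahu and Zhigljavsky (2003).

**Lemma 3.** *Let $J$ be countable. For $j\in J$, let $\mu_j$ be the output law of an algorithm, and let $v_j\in\mathcal U$ satisfy $v_j\ge q_j$ for a constant $q_j>0$. Suppose that $\sum_jv_j<\infty$ for every $\omega$. Then the target $\sum_jv_j\mu_j/\sum_jv_j$ has a tour generator and a reversible exact chain. This chain is uniformly ergodic at every $\omega$ for which $\sup_jv_j/q_j<\infty$.*

*Proof.* Let $Q$ be the law on $J\times\Theta$ proportional to $q_j\mu_j(d\theta)$. Put $e_j=q_j/(2v_j)$, and note that Lemma 1 applies to $e_j$. From the state $(j,\theta)$, draw a new state from $Q$ with probability $e_j$, and otherwise stay put. The label is $\theta$.

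Draws from $Q$ occur infinitely often, so the chain is Harris recurrent. It is reversible with respect to the finite measure $Q(j,d\theta)/e_j$, which is proportional to $v_j\mu_j(d\theta)$. The labels between consecutive draws from $Q$ form a tour. If $\inf_je_j>0$, then (2) holds with $C=\mathcal X$, which gives uniform ergodicity. $\square$

## 3 Chains, Tours and Unbiased Estimators

### 3.1 The equivalence

**Theorem 1.** *Suppose that $\Theta$ is finite and that $\pi_\omega(\theta)>0$ for all $\omega$ and $\theta$. The following are equivalent.*

*(a) There is an exact chain.*

*(b) There is a tour generator.*

*(c) There is an unbiased estimator.*

*Conditions (a) and (b) are also equivalent for strictly positive targets on $\Theta=\mathbb N$, provided that $\inf_\omega\pi_\omega(\theta)>0$ for all but finitely many $\theta$.*

We prove (b)$\Rightarrow$(a) here, and (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) in the next three subsections.

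*Proof that (b) implies (a).* This part holds for any $\Theta$. Replace each entry of a tour by an independent geometric number of copies, with zero allowed, and discard empty strings. This preserves (1) and gives $\tau$ the support $\mathbb N$.

From the state $(i,\theta)$, generate tours until one has $\tau\ge i$, and move to $(j,\theta_j)$ with $j=\tau-i+1$. The first coordinate is the chain $\Psi$, which is irreducible and positive recurrent with the law of $T^*$ as invariant distribution (Hobert and Robert, 2000, Theorem 3). The next state depends only on $i$, so the pair is positive Harris. Its invariant distribution gives $\{j\}\times A$ the mass

$$\sum_{i=1}^\infty\frac{\Pr(\tau\ge i)}{\mathrm E\tau}\,\frac{\Pr(\tau=i+j-1,\ \theta_j\in A)}{\Pr(\tau\ge i)}=\frac{\Pr(\tau\ge j,\ \theta_j\in A)}{\mathrm E\tau}.$$

The sum over $j$ is $\pi(A)$. $\square$

Under the hypotheses of Theorem 1, then, $\Psi$ is universal: if any Markov chain solves the problem, so does $\Psi$ driven by suitable tours.

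Positivity cannot be dropped. Let the black box be a coin with bias $p\in[0,1]$, and let $\pi$ be the point mass at $I(p>0)$. The chain that stays at 0 until the first head, and at 1 thereafter, is exact. But an algorithm that returns a string of zeros when $p=0$ also does so with positive probability for small $p>0$. Hence there is no tour generator.

### 3.2 Tours without a known minorization

The idea is that geometrically weighted averages of the chain increase towards $\pi$, apart from a factor that is common to all labels and a summable error. Regeneration proves this, but the algorithm never has to observe a regeneration.

*Proof that (a) implies (b).* Replace $K$ by $\sum_{n\ge0}2^{-n-1}K^n$. The new kernel can be simulated. It has the same invariant distribution and the same bounded harmonic functions, so it is again positive Harris. Now $K(x,A)>0$ whenever $x\in\mathcal X_\omega$ and $\Pi(A)>0$. Since small sets exist (Meyn and Tweedie, 1993, Theorem 5.2.2), condition (2) holds for some $\varepsilon$, $C$ and $Q$. These depend on $\omega$ and appear only in the analysis.

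For $0<z<1$, define

$$A_x(z,\theta)=(1-z)\sum_{t=0}^\infty z^t\,{\Pr}_x(\ell(X_t)=\theta).$$

This is uniformly estimable as a function of $(\omega,x)$, since we can run the chain from $x$ for a geometric number of steps. With $\tau$ as in (3), put

$$U_x(z,\theta)=\mathrm E_x\sum_{t=0}^{\tau-1}z^tI(\ell(X_t)=\theta),\qquad M(z)=\mathrm E_Q\sum_{t=0}^{\tau-1}z^t.$$

Splitting at $\tau$ gives $A_x=(1-z)U_x+\mathrm E_x(z^\tau)A_Q$. Integrate this with respect to $Q$ and use $1-\mathrm E_Qz^\tau=(1-z)M(z)$. The result is $A_Q=U_Q/M$, and therefore

$$A_x(z,\theta)=(1-z)U_x(z,\theta)+\frac{\mathrm E_x(z^\tau)\,U_Q(z,\theta)}{M(z)}. \tag{4}$$

The first term is at most $1-\mathrm E_xz^\tau$. Thus (3) shows that $A_x(z,\theta)\to\pi(\theta)$ as $z\uparrow1$, for every $x\in\mathcal X_\omega$. The numerator of the second term is nondecreasing in $z$, so for $z<z'$ we have

$$A_x(z',\theta)\ge\frac{M(z)}{M(z')}\Big[A_x(z,\theta)-(1-z)\,\mathrm E_x\tau\Big]. \tag{5}$$

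We next remove the downward movements. Regard $\Theta$ as a subset of $\mathbb N$. If $\Theta$ is finite, put $\Theta_0=\Theta$. Otherwise put $r_\theta=\inf_\omega\pi_\omega(\theta)$ and $\Theta_0=\{\theta:r_\theta=0\}$. In both cases $\Theta_0$ is finite. Let $\rho_n(\theta)=2^{-n}$ on $\Theta_0$ and $\rho_n(\theta)=r_\theta$ elsewhere. Define

$$1-z_n=2^{-n}\min\big(\{1\}\cup\{r_\theta:\theta\le n,\ \theta\notin\Theta_0\}\big),$$

$$b_n(x,\theta)=\max\{\rho_n(\theta),\ A_x(z_n,\theta)I(\theta\le n)\},$$

$$d_n(x)=\max\Big\{1,\ \sup_\theta\frac{b_n(x,\theta)}{b_{n+1}(x,\theta)}\Big\},\qquad R_n(x)=\prod_{k<n}d_k(x).$$

The ratio is at most 1 unless $\theta\le n$ or $\theta\in\Theta_0$. So only finitely many labels matter in $d_n$, and their denominators have known positive lower bounds. Hence $R_n$ is uniformly estimable. By construction, $R_n(x)b_n(x,\theta)$ is nondecreasing in $n$. Its limit is $R_\infty(x)\pi(\theta)$, where $R_\infty(x)\in[1,\infty]$.

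We claim that $R_\infty(x)<\infty$ when $\mathrm E_x\tau<\infty$. Take $\theta\le n$ outside $\Theta_0$. Either $b_n=r_\theta\le b_{n+1}$, or $b_n=A_x(z_n,\theta)\ge r_\theta$. In the second case (5) gives

$$b_{n+1}(x,\theta)\ge\frac{M(z_n)}{M(z_{n+1})}\,(1-2^{-n}\mathrm E_x\tau)\,b_n(x,\theta).$$

For $\theta\in\Theta_0$ and large $n$, we have $b_n=A_x(z_n,\theta)\ge\pi(\theta)/2$. The same bound then holds with $2\mathrm E_x\tau/\pi(\theta)$ in place of $\mathrm E_x\tau$. Thus

$$d_n(x)\le\frac{M(z_{n+1})}{M(z_n)}\big(1+O(2^{-n})\big).$$

The product converges because $1\le M(z)\le\mathrm E_Q\tau<\infty$. This proves the claim.

The starting point may have $\mathrm E_x\tau=\infty$, and the algorithm cannot tell. A harmonic mean removes this difficulty. Let $\xi$ be the state after one step from $X_0$. The set $\{x:\mathrm E_x\tau<\infty\}$ has $Q$-measure 1. It has positive $\Pi$-measure because $\Pi\ge\varepsilon\Pi(C)Q$, so it contains $\xi$ with positive probability. Hence $c=1/\mathrm E[1/R_\infty(\xi)]$ is finite. Put

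$$H_n(\theta)=\left(\mathrm E\,\frac1{R_n(\xi)\,b_n(\xi,\theta)}\right)^{-1}.$$

The variable $R_n(\xi)b_n(\xi,\theta)$ lies between $\rho_1(\theta)$ and a constant that does not depend on $\omega$. So $H_n(\theta)\in\mathcal U$ and $H_n(\theta)\ge\rho_1(\theta)$. By dominated convergence, $H_n(\theta)\uparrow c\,\pi(\theta)$. With $H_0=0$, set

$$v_{n,\theta}=(1-2^{-n})H_n(\theta)-(1-2^{1-n})H_{n-1}(\theta). \tag{6}$$

Then $v_{n,\theta}\ge2^{-n}\rho_1(\theta)$ and $\sum_nv_{n,\theta}=c\,\pi(\theta)$. Apply Lemma 3, with $\mu_{n,\theta}$ the point mass at $\theta$. $\square$

### 3.3 From tours to unbiased estimators

*Proof that (b) implies (c).* Let $m_n=\mathrm E\min(\tau,n)$ and

$$F_n(\theta)=\frac1{m_n}\,\mathrm E\sum_{t=1}^{\min(\tau,n)}I(\theta_t=\theta).$$

These probability vectors have coordinates in $\mathcal U$ and converge to $\pi$. Since $F_{n+1}\ge(m_n/m_{n+1})F_n$, we have

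$$\|F_{n+1}-F_n\|\le2\Big(1-\frac{m_n}{m_{n+1}}\Big)\le2\log\frac{m_{n+1}}{m_n}.$$

Apply Lemma 2 to $\pi=F_1+\sum_n(F_{n+1}-F_n)$. As $m_1=1$, we obtain for each $\eta>0$ an unbiased estimator with

$$\mathrm E\|W\|\le1+2\log\mathrm E\tau+\eta. \tag{7}$$

$\square$

Since $\Omega$ is arbitrary, it may consist of all positive Harris chains on a given space.

**Corollary 1.** *Fix a standard Borel space $\mathcal X$. There is a single algorithm with the following property. Given a starting point, a simulator of $K(x,\cdot)$ for any positive Harris kernel $K$, and evaluations of any measurable $h:\mathcal X\to[0,1]$, it stops almost surely and returns an integrable variable with mean $\int h\,d\Pi$.*

*Proof.* Attach a fresh uniform variable to each state. Use the label 1 if it is below $(1+h(x))/3$, and the label 0 otherwise. This is an exact chain for the positive target with $\pi(1)=(1+\int h\,d\Pi)/3$. Take $W$ from (c) and return $3W(1)-1$. $\square$

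For aperiodic chains started from a regular point, Corollary 1 can also be deduced from Lemma 2 and the summability results in Meyn and Tweedie (1993, Section 13.4).

### 3.4 A Markov chain from signed estimates

Let $W_1,W_2,\dots$ be iid integrable vectors whose mean is a positive multiple of $\pi$. The multiple may be unknown, so estimates of unnormalized masses are enough. Replacing each coordinate $w$ by $\lfloor w+u\rfloor$, with $u$ uniform on $(0,1)$, makes the vectors integer valued and preserves their mean.

We treat a negative estimate as a debt, to be repaid from later positive estimates for the same label. With positive parts taken coordinatewise, put

$$D_t=(D_{t-1}-W_t)^+,\qquad B_t=(W_t-D_{t-1})^+.$$

Each coordinate of $D_t$ follows the queueing recursion of Lindley (1952). Since $B_t-D_t=W_t-D_{t-1}$,

$$\sum_{s=1}^tB_s=\sum_{s=1}^tW_s+D_t-D_0. \tag{8}$$

The states of our chain are triples $(d,b,i)$, where $d$ and $b$ are nonnegative integer vectors and $1\le i\le\|b\|$. The label is the $i$th entry of the ordered list in which each $\theta$ appears $b(\theta)$ times.

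**Algorithm I:**

1. `If` $i<\|b\|$`, move to` $(d,b,i+1)$.
2. `Otherwise run the recursion from` $D_0=d$ `until` $B_t\ne0$`, and move to` $(D_t,B_t,1)$.

The chain is started by applying Step 2 with $d=0$. That step terminates by (8) and the strong law.

*Proof that (c) implies (a).* Following Loynes (1962), extend $(W_t)$ to all integer $t$ and put

$$D_t^*=\sup_{k\ge0}\Big(-\sum_{s=t-k+1}^tW_s\Big)$$

coordinatewise. Every coordinate of $\mathrm EW_1$ is positive, so $D^*_t$ is finite. It is a stationary ergodic solution of the recursion.

Consider any other solution. In each coordinate the two solutions remain ordered, the larger one eventually hits zero, and they agree from then on. Since $\Theta$ is finite, the countable chain $(D_t,B_t)$ eventually agrees with its stationary version, whatever its initial state. Hence every state of positive stationary probability is positive recurrent and is reached almost surely from everywhere. By (8), some such state $(d,b)$ has $b\ne0$.

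Start from $(d,b)$ and let $\sigma$ be the return time. Equation (8) and Wald's identity give

$$\mathrm E\sum_{s=1}^\sigma B_s=\mathrm E\sigma\;\mathrm EW_1.$$

Algorithm I reaches $(d,b,\|b\|)$ almost surely from every state, and the left side counts the expected visits to each label during a cycle from that state. The total is finite and the counts are proportional to $\pi$. Thus the chain is positive Harris, and it is exact by Kac's Theorem. This completes the proof of Theorem 1. $\square$

By (8), the label counts after $t$ estimates differ from the sum of the rounded estimates by a vector that converges in distribution. Any central limit theorem for those sums therefore holds for the counts, with the same variance.

There is no conflict with Jacob and Thiery (2015). A tour gives a nonnegative unbiased estimate of $\pi$ only up to a factor that depends on the whole black box. A related cancellation of unknown constants over a finite parameter set was noted by Murray, Ghahramani and MacKay (2006, Section 4).

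### 3.5 General targets and iid draws

In the setting in which $\Psi$ was introduced, chains and tours are equivalent with no restriction on the target.

**Theorem 2.** *Suppose that the black box returns iid draws from a law $p$ on $\mathbb N$, and that all $p\in\Omega$ have the same support $S$. Then, for targets on any standard Borel space, an exact chain exists if and only if a tour generator exists.*

*Proof.* One direction was proved in Subsection 3.1. For the other, make the chain lazy. It is then aperiodic, and all its skeletons are positive Harris. For a finite word $w$ with letters in $S$, write $p^w$ for the probability that successive draws spell $w$. Decomposing according to the word read in $j$ steps gives

$$K_p^j=\sum_wp^wL_{j,w}, \tag{9}$$

where the kernels $L_{j,w}$ do not depend on $p$. The initial law has a decomposition of the same form.

Fix $p_0\in\Omega$ and write $\Pi_0$ for its invariant distribution. Let $\mathcal W_m$ consist of the words with length and letters at most $m$, and put $N_{j,m}=\sum_{w\in\mathcal W_m}p_0^wL_{j,w}$. Let $n(x,y)$ be a jointly measurable density for the part of $N_{j,m}(x,\cdot)$ that is absolutely continuous with respect to $\Pi_0$. By total variation convergence and monotone convergence, we can choose $j$ and then $m$ so that $\{n<1/2\}$ has $\Pi_0\otimes\Pi_0$-measure at most $1/8$. By Markov's inequality, the sets

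$$C=\{x:\Pi_0\{z:n(x,z)<\tfrac12\}\le\tfrac14\},\qquad C'=\{y:\Pi_0\{z:n(z,y)<\tfrac12\}\le\tfrac14\}$$

both have measure at least $1/2$. For $x\in C$ and $y\in C'$, we have $\int n(x,z)n(z,y)\,\Pi_0(dz)\ge1/8$. With $Q=\Pi_0(\cdot\mid C')$ and $N=N_{2j,2m}\ge N_{j,m}^2$, it follows that

$$N(x,\cdot)\ge\tfrac1{16}I_C(x)Q(\cdot).$$

Now let $p$ be unknown, and put $\beta(p)=\prod_{a\in S,\,a\le2m}p(a)^{2m}>0$. Run $2j$ steps from $x$ to $y$, and let $w$ be the word read. If $w\in\mathcal W_{2m}$, mark the move with probability $p_0^w\beta(p)/p^w$. This can be done because $\beta(p)/p^w$ is the probability that fresh draws spell a certain word. By (9), the marked moves have kernel $\beta(p)N$.

Declare a marked move to be a regeneration with probability equal to the density at $y$ of $I_C(x)Q/16$ with respect to $N(x,\cdot)$. We have now simulated the split chain for $K_p^{2j}$, with $\varepsilon=\beta(p)/16$ and with a measure $Q$ that does not depend on $p$.

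It remains to check that $\Pi_p(C)>0$. By (9), the null sets of the law of $X_n$ do not depend on $p$. So the chain stays in $\mathcal X_{p_0}$ almost surely, and $\Pi_p(\mathcal X_{p_0})=1$. From every point of $\mathcal X_{p_0}$, the set $C$ is reached with positive probability under $p_0$, hence also under $p$. Invariance now gives $\Pi_p(C)>0$, and then $Q\ll\Pi_p$. By (3), the labels along a tour started from $Q$ satisfy (1). $\square$

## 4 Rates of Convergence and Bias

### 4.1 Geometric ergodicity and perfect sampling

Call a sequence of algorithms $S_1,S_2,\dots$ *eventually perfect* if, for each $\omega$, all but finitely many of them have output law $\pi$. One may think of the index as a bound supplied by the user, where any sufficiently generous bound gives an exact draw.

**Theorem 3.** *Suppose that $\Theta$ is finite and that $\pi_\omega(\theta)>0$ for all $\omega$ and $\theta$. The following are equivalent. Constants in $O(\cdot)$ may depend on $\omega$ and $x$.*

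*(a) There are an exact chain and a fixed positive sequence $\eta_n\to0$ such that $d_{TV}(K^n(x,\cdot),\Pi)=O(\eta_n)$ for all $\omega$ and all $x\in\mathcal X_\omega$.*

*(b) There is a reversible exact chain that is uniformly ergodic for every $\omega$.*

*(c) There is an eventually perfect sequence of samplers.*

*(d) There are vectors $F_k$ with coordinates in $\mathcal U$ such that $\|F_k-\pi\|=O(4^{-k})$ for every $\omega$.*

Taking $\eta_n=1/\log(n+1)$ shows that (a) covers geometric and polynomial ergodicity with unknown rates. Both are therefore equivalent to (b) as well.

*Proof.* Clearly (b) implies (a). The output laws in (c) satisfy (d).

Assume (a), and choose $n_k$ with $\eta_{n_k}\le4^{-k}$. Let $F_k(\theta)$ be the interquartile mean of the random variable $K^{n_k}(X_0,\ell^{-1}\{\theta\})$, that is, the average of its quantile function over $[1/4,3/4]$. The interquartile mean is a weakly continuous function of a law on $[0,1]$. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in the moments. The moments belong to $\mathcal U$, and hence so does $F_k(\theta)$. For some finite $c=c(\omega)$, the event that these random variables are within $c4^{-k}$ of $\pi(\theta)$ for all $k$ has probability greater than $3/4$. This gives (d).

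Assume (d). Put

$$b_n(\theta)=\max\{F_n(\theta),2^{-n}\},\qquad d_n=\max\Big\{1,\max_\theta\frac{b_n(\theta)}{b_{n+1}(\theta)}\Big\},\qquad H_n=d_1\cdots d_{n-1}\,b_n.$$

Positivity of $\pi$ gives $d_n=1+O(4^{-n})$. So $H_n$ increases to a finite multiple of $\pi$, with increments $O(4^{-n})$. The weights (6) are at least $2^{-n-1}$ and are $O(2^{-n})$. Lemma 3 now gives (b).

Still assuming (d), let $[u]_n$ denote $u$ with each coordinate truncated to $[-2^{-n},2^{-n}]$, and put

$$G_j=\max\Big\{\frac1j,\ F_j+\sum_{n\ge j}[F_{n+1}-F_n]_n\Big\}$$

coordinatewise. The series converges uniformly, so $G_j$ has coordinates in $\mathcal U$. For each $\omega$, we have $G_j=\pi$ once $j$ is large. Let $S_j$ propose labels uniformly and accept $\theta$ with probability $G_j(\theta)/(2\sup G_j)$, where the supremum is over all labels and black boxes. Lemma 1 supplies the coin. This gives (c). $\square$

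### 4.2 Bias can be controlled without a rate

Suppose that we have approximate samplers whose error tends to zero at an unknown rate. In general we cannot choose one whose error is certainly below $\delta$. The stationary bias of a Markov chain, however, can be guaranteed to be below $\delta$.

**Theorem 4.** *Let $\Theta$ be any standard Borel space. Suppose that algorithms with output laws $\mu_k$ satisfy $d_{TV}(\mu_k,\pi)\to0$ for every $\omega$. Then, for each $\delta\in(0,1)$, there is a reversible ergodic chain that, for every $\omega$, is uniformly ergodic and has bias at most $\delta$.*

*Proof.* Put $\eta=\delta/2$. Let $\mathcal A_n$ be increasing finite algebras that generate the $\sigma$-algebra of $\Theta$. Define

$$\Delta_{k,n}=\max_{k\le i\le k+n}\ \max_{A\in\mathcal A_n}|\mu_i(A)-\mu_k(A)|,\qquad a_{k,n}=\min\{1,\ n(\Delta_{k,n}-\eta)^+\}.$$

Both belong to $\mathcal U$ and are nondecreasing in $n$. The limit of $\Delta_{k,n}$ is $\Delta_k=\sup_{i\ge k}d_{TV}(\mu_i,\mu_k)$. If $\Delta_k\le\eta$, then $a_{k,n}=0$ for all $n$. Otherwise $a_{k,n}=1$ for all large $n$. Let $k^*$ be the first $k$ with $\Delta_k\le\eta$. It is finite, and $d_{TV}(\mu_{k^*},\pi)\le\eta$.

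Put $w_{k,0}=0$ and, for $k,n\ge1$,

$$w_{k,n}=\eta^{-k}\prod_{i<k}a_{i,n},\qquad v_{k,n}=w_{k,n}-w_{k,n-1}+2^{-k-n}.$$

For $k>k^*$, all the $w_{k,n}$ vanish. For $k\le k^*$, they equal $\eta^{-k}$ once $n$ is large. Thus $v_{k,n}\ge2^{-k-n}$, with equality for all but finitely many pairs. Lemma 3 gives a uniformly ergodic chain whose stationary marginal is proportional to $\sum_{k,n}v_{k,n}\mu_k$.

The total weight is $\sum_{k=0}^{k^*}\eta^{-k}\le\eta^{-k^*}/(1-\eta)$. So $\mu_{k^*}$ receives a fraction at least $1-\eta$ of it, and the bias is at most $2\eta$. $\square$

The ergodicity constants depend on $\omega$, so this theorem does not determine a burn-in time.

## 5 Two Examples

### 5.1 Setting

Let $\Theta=\{0,1\}$. In the first example, the black box is a coin with bias $p\in[0,1]$, and $\pi(1)=f(p)$ for a given $f:[0,1]\to(0,1)$.

In the second, the black box returns iid copies of a variable $Z$. Its law $p$ ranges over the class $\mathcal P$ of all laws with support $\mathbb N$ and finite mean $m(p)$. The target is $\pi(1)=\varphi(m(p))$ for a given $\varphi:(1,\infty)\to(0,1)$. We say that $\varphi$ has a property *locally on the left* if, for every $t>1$, it has that property on some interval $[s,t]$ with $1<s<t$.

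**Theorem 5.** *In each example, the object in the first column exists if and only if the stated condition holds.*

| Object | Coin | Unknown mean |
|---|---|---|
| I. A perfect sampler | $f$ is continuous | $\varphi$ is constant |
| II. An exact chain that is geometrically ergodic for every $p$ | $[0,1]$ is a countable union of closed sets on each of which the restriction of $f$ is continuous | $\varphi$ is constant locally on the left |
| III. An exact chain | $f$ is a difference of two finite lower semicontinuous functions | $\varphi$ is left-continuous and has bounded variation locally on the left |
| IV. For each $\delta>0$, an ergodic chain with bias at most $\delta$ for every $p$ | $f$ is a pointwise limit of continuous functions | $\varphi$ is left-continuous |

Row I is included for comparison. Its first entry is due to Keane and O'Brien (1994), and its second follows the argument of Asmussen et al. (1992). The function classes in rows II and III for the coin are classical; see Császár and Laczkovich (1975) and Sierpiński (1921).

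Two observations apply to both examples. First, the output law of an algorithm is continuous in $p$ for total variation. Indeed, under $p$ the algorithm uses at most $n$ draws with probability close to 1 when $n$ is large, and the laws of $n$ draws under $p$ and $p'$ differ by at most $n\,d_{TV}(p,p')$. Hence all members of $\mathcal U$ are continuous.

Second, a stationary probability is the limit of Cesàro averages, which belong to $\mathcal U$. Pointwise limits of continuous real functions are closed under uniform limits. So the chains in row IV can exist only if $\pi(1)$ is a pointwise limit of continuous functions. Conversely, they exist whenever $\pi(1)$ is a pointwise limit of members of $\mathcal U$: truncate the $n$th approximation to $[2^{-n},1-2^{-n}]$, and apply Lemma 1 and Theorem 4.

### 5.2 A coin

*Proof of Theorem 5 for the coin.* Here $\mathcal U=C[0,1]$. Rows I and IV follow from Lemma 1 and the observations above.

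For row II, use Theorem 3(d). If $|F_n-f|=O(4^{-n})$ pointwise, the closed sets $\{p:|F_{n+1}(p)-F_n(p)|\le j4^{-n}\text{ for all }n\}$ cover $[0,1]$, and convergence is uniform on each. Conversely, $f$ is continuous on the union of the first $n$ closed sets. Let $F_n$ be a continuous extension from that union. Then $F_n(p)=f(p)$ for all large $n$.

For row III, Theorem 1 and Lemma 2 show that an exact chain exists if and only if $f=\sum_nG_n$, with each $G_n$ continuous and the series pointwise absolutely convergent. In that case $f=\sum G_n^+-\sum G_n^-$ is a difference of finite lower semicontinuous functions. Conversely, a finite lower semicontinuous function on $[0,1]$ is an increasing limit of continuous functions, so it is the sum of such a series. $\square$

### 5.3 Functions of a mean

The necessity arguments rest on hiding successive increases of the mean farther and farther out in the tail.

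**Lemma 4.** *Let $F_n$ be continuous on $\mathcal P$ and converge pointwise to $\varphi\circ m$. Let $1<t_1<t_2<\cdots$ converge to $t<\infty$, and let $\eta_k>0$ and $N_k\in\mathbb N$ be given. Then there are $p\in\mathcal P$ with $m(p)=t$ and increasing integers $n_k\ge N_k$ such that $|F_{n_k}(p)-\varphi(t_k)|\le\eta_k$ for all $k$.*

*Proof.* Start with any $p_1\in\mathcal P$ of mean $t_1$. Given $p_k$ of mean $t_k$, choose $n_k\ge N_k$, larger than its predecessors, with $|F_{n_k}(p_k)-\varphi(t_k)|\le\eta_k/2$. Choose $\alpha_k>0$ so that $F_{n_k}$ stays within $\eta_k/2$ of $F_{n_k}(p_k)$ on the closed ball of radius $2\alpha_k$ about $p_k$. Require also that $\alpha_k\le\alpha_{k-1}/2$, with $\alpha_0=1/2$. Put

$$p_{k+1}=(1-\alpha_k)p_k+\alpha_kq_k,$$

where $q_k\in\mathcal P$ has mean $t_k+(t_{k+1}-t_k)/\alpha_k$. Then $m(p_{k+1})=t_{k+1}$.

The laws $p_k$ converge to a law $p$ with $d_{TV}(p,p_k)\le2\alpha_k$ and $p\ge(1-2\alpha_k)p_k$. So $p$ has support $\mathbb N$ and $m(p)\ge t$. Fatou's lemma gives $m(p)\le t$. The required inequalities follow from the choice of $\alpha_k$. $\square$

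*Proof of Theorem 5 for the mean.* The mixture in Lemma 4 shows that every neighborhood of a law with mean $t$ contains laws with any larger mean. So $\varphi\circ m$ is continuous only if $\varphi$ is constant. This gives row I.

For sufficiency in the other rows, note that $\varphi$ is left-continuous in each case, and therefore measurable. Extend it by $1/2$ on $(-\infty,1]$. Put $m_n=\mathrm E\min(Z,n)$ and

$$F_n=\int_0^1\varphi(m_n-u/n)\,du.$$

This is a continuous function of $m_n$, so $F_n\in\mathcal U$. The arguments $m_n-u/n$ increase to $m(p)$, uniformly in $u$. Hence $F_n\to\varphi(m(p))$, which gives row IV. If $\varphi$ has bounded variation on some $[s,m(p)]$, then $\sum_n|F_{n+1}-F_n|<\infty$. Lemma 2 and Theorem 1 then give row III. If $\varphi$ is constant on such an interval, then $F_n=\varphi(m(p))$ for large $n$, and Theorem 3 gives row II.

For necessity, first apply Lemma 4 with $\eta_k=2^{-k}$. In row IV, and hence in rows II and III, it shows that $\varphi(t_k)\to\varphi(t)$. Thus $\varphi$ is left-continuous.

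In row III, we may take $F_n$ with $\sum_n|F_{n+1}-F_n|<\infty$ pointwise. Lemma 4 then gives $\sum_k|\varphi(t_{k+1})-\varphi(t_k)|<\infty$ for every sequence $t_k\uparrow t$. If the bounded function $\varphi$ had infinite variation on every $[s,t]$, we could concatenate finite increasing sequences, each contributing variation at least 1, into a sequence that violates this.

In row II, take $F_n$ from Theorem 3(d). Suppose that $t_k\uparrow t$ and that $\gamma_k=|\varphi(t_k)-\varphi(t)|>0$ for all $k$. Apply Lemma 4 with $\eta_k=\gamma_k/2$ and $4^{-N_k}\le\gamma_k/k$. Then

$$\gamma_k/2\le|F_{n_k}(p)-\varphi(t)|=O(\gamma_k/k),$$

which is impossible. $\square$

The four rows are distinct. The function equal to $1/3$ on $(1,2]$ and $2/3$ on $(2,\infty)$ has a uniformly ergodic exact chain but no perfect sampler. A continuous function with infinite variation on every $[s,2]$ belongs to row IV but not to row III.

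The problem with which we began separates rows II and III, since $\Pr(T^*=1)=1/\mathrm E\tau$. The chain $\Psi$ is exact on all of $\mathcal P$. By Theorems 3 and 5, no exact chain for $T^*$, on any state space, is geometrically ergodic for every law in $\mathcal P$, or even converges at any fixed rate for all of them.

## 6 Unbiased Estimation of the Mass Function of $T^*$

Hobert and Robert (2000, Section 3) estimate the mass function of $T^*$ by normalizing empirical tail probabilities. Their estimate is a probability vector, and it is biased. An unbiased estimate must sometimes be negative. We finish by finding the exact amount of negative mass that is needed.

**Theorem 6.** *Let $\bar m>1$, and let the black box return iid copies of $\tau$ with law $p\in\mathcal P$ and $m(p)\le\bar m$. Over all unbiased estimators $W$ of the mass function of $T^*$,*

$$\inf_W\ \sup_p\ \mathrm E\sum_{t=1}^\infty W(t)^-=\log\bar m.$$

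*Proof.* Write $g(p)=\mathrm E_p\sum_tW(t)^-$, so that $\mathrm E_p\|W\|=1+2g(p)$. The string $(1,2,\dots,\tau)$ is a tour for $T^*$. For this tour, the vector $F_n$ of Subsection 3.3 is supported on $\{1,\dots,n\}$, so Lemma 2 still applies. The upper bound follows from (7).

For the lower bound, let $\pi_p$ be the mass function of $T^*$ and put $u_t(p)=\mathrm E_pW(t)^+$. This is an increasing limit of means of bounded outputs, so it is lower semicontinuous. Suppose that $m(p)=s<s'\le\bar m$, and choose $p_k\to p$ with $m(p_k)=s'$. Then $\pi_{p_k}(t)\to(s/s')\pi_p(t)$ for each $t$. Since $\mathrm E_pW(t)^-=u_t(p)-\pi_p(t)$, Fatou's lemma gives

$$\liminf_kg(p_k)\ge\sum_t\Big[u_t(p)-\frac s{s'}\pi_p(t)\Big]=g(p)+1-\frac s{s'}.$$

Iterating along $1<s_0<\dots<s_n=\bar m$ shows that $\sup_pg(p)\ge\sum_i(1-s_{i-1}/s_i)$. This sum tends to $\log\bar m$ as $s_0\downarrow1$ and the mesh tends to zero. $\square$
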